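\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Uball}{\mathbb B}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Low}{\mathcal L}
\newcommand{\IE}{\mathrm{IE}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ball}[2]{\mathrm B(#1,#2)}
\newcommand{\DB}{\mathrm D_B}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\Liplsc}{Liplsc}
\DeclareMathOperator{\Lipusc}{Lipusc}

\title{Lipschitz lower semicontinuity of ideal efficient solutions:\\
a correction, short proofs and a sharp modulus}
\author{Claude}
\date{Autonomous unpublished manuscript}

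\begin{document}
\maketitle

\begin{abstract}
The main theorem of A.~Uderzo's paper arXiv:2111.00461 gives a condition for
the Lipschitz lower semicontinuity of the ideal efficient solution mapping in
parametric vector optimization. That theorem is shown here to be false as
stated, already for linear problems in the plane. Two corrected versions are
proved, each by one application of the Ekeland principle. The first retains
the original hypotheses, conclusion and constant, and adds an assumption at
the points which the original proof overlooks. The second asks for descent
along feasible directions only. Its proof replaces the theory of set-valued
inclusions by a single linear functional, and the constant it yields is the
best possible.
\end{abstract}

\section{Introduction and problem statement}\label{S1}

An ideal efficient solution of a vector optimization problem is a feasible
point which is optimal for all the criteria at once. An arbitrarily small
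change of the data can bring the criteria into conflict. A stability theorem
for this solution concept must therefore produce solutions to the perturbed
problems, as well as locate them.

Let $(P,d)$ be a metric space, let $\X$ and $\Y$ be real Banach spaces, and
let $\Y$ be ordered by a closed, convex, pointed cone $C\ne\{0\}$. Given
$f:P\times\X\to\Y$ and a mapping $\Reg:P\rightrightarrows\X$ with nonempty
values, the problems under study are
\[
  C\text{-}\min f(p,x)\quad\text{subject to}\quad x\in\Reg(p).
  \tag{$\mathrm{VOP}_p$}
\]
Their {\it ideal efficient solution mapping} is
\[
  \IE(p)=\Reg(p)\cap\Low(p),\qquad\text{where}\quad
  \Low(p)=\{x\in\X:\ f(p,\Reg(p))\subseteq f(p,x)+C\}.
\]
Thus $\Low(p)$ consists of the points, feasible or not, whose value is a
lower bound for all feasible values.

A mapping $\Phi:P\rightrightarrows\X$ is {\it Lipschitz l.s.c.} at
$(\bar p,\bar x)$ if, for some $k>0$ and all $p$ near $\bar p$, the set
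$\Phi(p)$ contains a point within distance $k\,d(p,\bar p)$ of $\bar x$. It is
{\it Lipschitz u.s.c.} at $\bar p$ if, for some $k>0$ and all $p$ near
$\bar p$, every point of $\Phi(p)$ has distance at most $k\,d(p,\bar p)$ from
$\Phi(\bar p)$. The infima of such $k$ are the moduli
$\Liplsc\Phi(\bar p,\bar x)$ and $\Lipusc\Phi(\bar p)$ (see \cite{KK,U21}).

Throughout, $\bar p\in P$ and $\bar x\in\IE(\bar p)$ are fixed. The main
result of Uderzo's paper, \cite[Theorem 2]{U21}, has the following
hypotheses.\footnote{All statements about \cite{U21}, including the numbering,
refer to the arXiv text of November 2021. The journal version has not been
compared with it.}
\begin{itemize}
\item[(i)] $\|f(p,x)-f(q,w)\|\le\ell\,[d(p,q)+\|x-w\|]$ for all $p,q\in P$ and
$x,w\in\X$.
\item[(ii)] $\Reg$ is Lipschitz l.s.c.\ at $(\bar p,\bar x)$ and Lipschitz
u.s.c.\ at $\bar p$. Its moduli will be written
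$a=\Liplsc\Reg(\bar p,\bar x)$ and $b=\Lipusc\Reg(\bar p)$.
\item[(iii)] For some $\delta_0>0$ and all $p\in\ball{\bar p}{\delta_0}$, the
mapping $f(p,\cdot)$ is Bouligand differentiable on $\ball{\bar x}{\delta_0}$.
\item[(iv)] There are $\delta\in(0,\delta_0)$ and $\sigma>1$ such that,
whenever $p\in\ball{\bar p}{\delta}$ and
$x\in\ball{\bar x}{\delta}\setminus\IE(p)$, some unit vector $u\in\X$ satisfies
\begin{equation}\label{descent}
  \DB f(p,\cdot)(x;u)+\sigma\Uball\subseteq-C.
\end{equation}
\end{itemize}
Its conclusion is that $\IE$ is Lipschitz l.s.c.\ at $(\bar p,\bar x)$, with
\begin{equation}\label{K}
  \Liplsc\IE(\bar p,\bar x)\le K:=\frac{\ell(2+b)+a}{\sigma-1}.
\end{equation}

\emph{This statement is false, so no proof of it at full strength can be
given.} The obstruction is that the direction $u$ in (iv) may lead out of the
feasible region. The present paper proves the following instead.
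\begin{itemize}
\item Under (i)--(iv), unchanged, the conclusion holds for $\Low$. It holds
for $\IE$, with the same constant $K$, under an additional assumption on the
points of $\Low(p)\setminus\Reg(p)$ (Theorem~\ref{T1}).
\item If the sets $\Reg(p)$ are closed and $u$ can be taken tangent to them,
then $\IE$ is Lipschitz l.s.c.\ with modulus at most $a+\ell(2+a+b)/\sigma$,
and this bound is attained (Theorem~\ref{T2} and Example~\ref{Esharp}). Here
descent is needed only at feasible points, only for one scalarization of $f$,
and with any $\sigma>0$.
\end{itemize}
The argument in \cite{U21} passes through a stability result for general
set-valued inclusions, strict outer slopes, outer prederivatives, four lemmas
and results from two earlier papers. The proofs below need only the Ekeland
principle and one elementary estimate.

Several ideas are borrowed. The merit function of Section~\ref{S3}, and the
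application of the Ekeland principle to it, are those of \cite{U21,U20}. The
way its decrease is measured comes from the metric $C$-increase property of
\cite{U19}. For inclusions without constraints, a short route to Lipschitz
lower semicontinuity under a global increase hypothesis appears in
\cite[Section 3.1]{U24}. The closest antecedent of Theorem~\ref{T2} is
\cite[Theorem 3.2 and Proposition 3.5]{U22}, where feasible directions and an
excess function give existence and error bounds for unperturbed strong vector
equilibria. After scalarization, the mechanism is the familiar one behind weak
sharp minima and error bounds \cite{BF,AC}.

Section~\ref{S2} presents the counterexamples. Section~\ref{S3} locates the
gap in the original proof and establishes Theorem~\ref{T1}. Section~\ref{S4}
contains Theorem~\ref{T2}, its consequences for ideal values and the proof of
sharpness. Section~\ref{S5} draws some conclusions.

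As for notation, $\ball{x}{r}$ is a closed ball, $\Uball$ is the closed unit
ball of $\Y$, and $\exc(A,B)=\sup_{y\in A}\dist(y,B)$. The cone of continuous
linear functionals that are nonnegative on $C$ is $C^+$. The contingent cone
$T(S;x)$ consists of the vectors $u$ for which there are $t_n\downarrow0$ and
$u_n\to u$ with $x+t_nu_n\in S$. A mapping $g$ is Bouligand differentiable at
$x$ if $g(x+h)=g(x)+\DB g(x;h)+o(\|h\|)$, with $\DB g(x;\cdot)$ continuous and
positively homogeneous. A single-valued mapping is called calm at $\bar p$
when it is Lipschitz l.s.c.\ there.

\section{Counterexamples to the original statement}\label{S2}

In this section $P=[0,1]$, $\bar p=0$, $\bar x=0$, and the norms are
Euclidean. All feasible regions are compact and convex.

\begin{example}[Solutions may disappear]\label{E1}
Let $\X=\Y=\R^2$, $C=\R^2_+$ and
\[
  f(p,x)=2x,\qquad \Reg(p)=\{x\in\R^2_+:\ x_1+x_2=p\}.
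\]
Then $\IE(0)=\Reg(0)=\{0\}$. Hypotheses (i)--(iii) hold with $\ell=2$,
$a=1/\sqrt2$ and $b=1$. For $u=-(1,1)/\sqrt2$ and every $(p,x)$,
\[
  \DB f(p,\cdot)(x;u)+\sqrt2\,\Uball=-(\sqrt2,\sqrt2)+\sqrt2\,\Uball
  \subseteq-\R^2_+,
\]
so (iv) holds with $\sigma=\sqrt2$. A point of $\Low(p)$ lies componentwise
below both $(p,0)$ and $(0,p)$, whence $\Low(p)=-\R^2_+$. Therefore
$\IE(p)=\varnothing$ for every $p>0$.
\end{example}

Assuming solvability does not rescue the statement, even for scalar problems
with fixed constraints.

\begin{example}[Solutions may jump]\label{E2}
Let $\X=\R^2$, $\Y=\R$, $C=\R_+$ and
\[
  f(p,x)=p\sin x_1+2x_2,\qquad\Reg(p)=[-1,1]\times[0,1].
\]
Then $0\in\IE(0)$, and (i)--(iv) hold with $\ell=\sqrt5$, $a=b=0$, $u=(0,-1)$
and $\sigma=2$. Yet $\IE(p)=\{(-1,0)\}$ for every $p>0$.
\end{example}

\begin{example}[The estimate may fail on its own]\label{E3}
Let $\X=\Y=\R$, $C=\R_+$, $f(p,x)=3x$ and $\Reg(p)=[10p,10]$. Hypotheses
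(i)--(iv) hold with $\ell=\sigma=3$, $a=10$, $b=0$ and $u=-1$. Since
$\IE(p)=\{10p\}$, the mapping $\IE$ is Lipschitz l.s.c.\ with modulus $10$,
whereas $K=8$. Here $u$ is a feasible direction at every feasible point which
is not a solution. Hence a correction based on feasible directions has to
change the constant.
\end{example}

\section{The set-valued inclusion and the feasibility gap}\label{S3}

The variational principle of Ekeland \cite{Ek} will be used in the following
form. {\it Let $S\subseteq\X$ be closed, let $\varphi:S\to\R$ be continuous
and bounded below, and let $z\in S$ and $s>0$. Then there is $x\in S$ with}
\begin{equation}\label{EVP}
  \|x-z\|\le\frac{\varphi(z)-\inf_S\varphi}{s}
  \qquad\text{and}\qquad
  \varphi(w)\ge\varphi(x)-s\|w-x\|\quad\forall w\in S.
\end{equation}
The stability of the feasible region enters both proofs through the next
estimate.

\begin{lemma}\label{L}
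Assume {\rm(i)} and {\rm(ii)}, and let $\alpha>a$ and $\beta>b$. For all $p$
near $\bar p$, writing $\rho=d(p,\bar p)$, there is $z\in\Reg(p)$ with
$\|z-\bar x\|\le\alpha\rho$, and
\begin{equation}\label{low}
  \exc\bigl(f(p,\Reg(p)),\,f(\bar p,\bar x)+C\bigr)\le\ell(1+\beta)\rho.
\end{equation}
\end{lemma}

\begin{proof}
The point $z$ exists by the definition of $a$. Let $w\in\Reg(p)$. For every
$w'\in\Reg(\bar p)$, the value $f(\bar p,w')$ belongs to $f(\bar p,\bar x)+C$
and lies within $\ell(\rho+\|w-w'\|)$ of $f(p,w)$. By the definition of $b$,
the infimum of $\|w-w'\|$ over $w'$ is at most $\beta\rho$.
\end{proof}

Following \cite{U21}, put
\[
  \nu_p(x)=\exc\bigl(f(p,\Reg(p)),\,f(p,x)+C\bigr),\qquad
  \theta_p(x)=\nu_p(x)+\dist(x,\Reg(p)).
\]
As $C$ is closed, $\Low(p)$ is the zero set of $\nu_p$. Step $(\wp_3)$ in the
proof of \cite[Proposition 1]{U21} needs a lower bound on the slope of
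$\theta_p$ where $\theta_p>0$, but verifies it only where $\nu_p>0$. The points
of $\Low(p)\setminus\Reg(p)$ are left out, and the bound can fail at them.
Indeed, in Example~\ref{E1},
\[
  \theta_p(x)\ge2\max\{x_1,x_2,0\}+\frac{p-x_1-x_2}{\sqrt2}
  \ge\frac p{\sqrt2}=\theta_p(0),
\]
so for $p>0$ the origin minimizes $\theta_p$ with a positive value. Hypothesis
(v) below supplies the missing bound.

\begin{theorem}[Stability with the original constant]\label{T1}
Under {\rm(i)--(iv)}, the mapping $\Low$ is Lipschitz l.s.c.\ at
$(\bar p,\bar x)$ with modulus at most $K$. Suppose in addition that:
\begin{itemize}
\item[\rm(v)] for all $p\in\ball{\bar p}{\delta}$ and all
$x\in[\Low(p)\setminus\Reg(p)]\cap\ball{\bar x}{\delta}$,
\[
  \limsup_{w\to x}\frac{\theta_p(x)-\theta_p(w)}{\|w-x\|}\ge\sigma-1.
\]
\end{itemize}
Then $\IE$ is Lipschitz l.s.c.\ at $(\bar p,\bar x)$ and \eqref{K} holds.
\end{theorem}

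\begin{proof}
Fix $\alpha>a$, $\beta>b$ and $s\in(0,\sigma-1)$, and set
$k=[\ell(2+\beta)+\alpha]/s$. Let $\rho=d(p,\bar p)$ be so small that
Lemma~\ref{L} applies and $\max\{\rho,k\rho\}\le\delta$. The function
$e(y)=\exc(f(p,\Reg(p)),y+C)$ is a supremum of $1$-Lipschitz functions, and
it is finite at $f(\bar p,\bar x)$ by \eqref{low}. So $e$ is finite and
$1$-Lipschitz, $\theta_p$ is continuous, and
\[
  \theta_p(\bar x)\le\ell(1+\beta)\rho+\ell\rho+\alpha\rho=sk\rho.
\]
Apply \eqref{EVP} to $\theta_p\ge0$ on $\X$, starting from $\bar x$. The
resulting point $x$ satisfies $\|x-\bar x\|\le k\rho\le\delta$.

Suppose that $\nu_p(x)>0$. Then $x\notin\IE(p)$. Take $u$ from (iv) and put
$v=\DB f(p,\cdot)(x;u)$, so that $\sigma\Uball\subseteq v+C$. Whenever
$0<\sigma t<\nu_p(x)<r$,
\[
  f(p,\Reg(p))\subseteq f(p,x)+C+r\Uball
  \subseteq f(p,x)+tv+C+(r-\sigma t)\Uball.
\]
Letting $r\downarrow\nu_p(x)$ gives $e(f(p,x)+tv)\le\nu_p(x)-\sigma t$. Now
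$f(p,x+tu)=f(p,x)+tv+o(t)$, and both $e$ and $\dist(\cdot,\Reg(p))$ are
$1$-Lipschitz. Hence
\[
  \theta_p(x+tu)\le\theta_p(x)-(\sigma-1)t+o(t),
\]
which contradicts \eqref{EVP} because $s<\sigma-1$. Thus $x\in\Low(p)$.

By \eqref{EVP}, the upper limit appearing in (v) is at most $s$ at $x$. So,
if (v) holds, $x$ must be feasible, that is, $x\in\IE(p)$. Both assertions
follow on letting $\alpha\downarrow a$, $\beta\downarrow b$ and
$s\uparrow\sigma-1$.
\end{proof}

\begin{remark}
The same proof, with $\nu_p$ in place of $\theta_p$ and with $s\in(0,\sigma)$,
gives the better bound $\Liplsc\Low(\bar p,\bar x)\le\ell(2+b)/\sigma$. For
unconstrained problems $\IE=\Low$ and (v) is vacuous, so in that case
\cite[Theorem 2]{U21} is true as stated.
\end{remark}

\section{A stability condition for ideal efficiency via scalarization}\label{S4}

Checking (v) requires some knowledge of $\Low(p)$. This can be avoided by
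never leaving the feasible region. The merit function then becomes
unnecessary as well.

\begin{theorem}[Lipschitz lower semicontinuity of $\IE$]\label{T2}
Let $\Reg$ have closed values and let {\rm(i)--(iii)} hold. Suppose that:
\begin{itemize}
\item[\rm(iv$'$)] there are $\delta\in(0,\delta_0)$, $\sigma>0$ and, for each
$p\in\ball{\bar p}{\delta}$, a functional $y_p^*\in C^+$ of norm one, such
that every $x\in[\Reg(p)\setminus\IE(p)]\cap\ball{\bar x}{\delta}$ admits a
unit vector $u\in T(\Reg(p);x)$ with
\[
  \langle y_p^*,\DB f(p,\cdot)(x;u)\rangle\le-\sigma.
\]
\end{itemize}
Then $\IE$ is Lipschitz l.s.c.\ at $(\bar p,\bar x)$, and
\begin{equation}\label{M}
  \Liplsc\IE(\bar p,\bar x)\le M:=a+\frac{\ell(2+a+b)}{\sigma}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\alpha>a$, $\beta>b$ and $s\in(0,\sigma)$, and set
$k=\alpha+\ell(2+\alpha+\beta)/s$. Let $\rho=d(p,\bar p)$ be so small that
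Lemma~\ref{L} applies and $\max\{\rho,k\rho\}\le\delta$. Take $z$ as in that
lemma and define
\[
  \varphi(w)=\langle y_p^*,f(p,w)-f(\bar p,\bar x)\rangle,\qquad w\in\Reg(p).
\]
By (i), $\varphi(z)\le\ell(1+\alpha)\rho$. Since $y_p^*\in C^+$ has norm one,
\eqref{low} gives $\varphi\ge-\ell(1+\beta)\rho$. Apply \eqref{EVP} to
$\varphi$ on $\Reg(p)$, starting from $z$. The resulting point $x\in\Reg(p)$
satisfies
\[
  \|x-\bar x\|\le\|z-\bar x\|+\|x-z\|\le k\rho\le\delta.
\]
If $x\notin\IE(p)$, take $u$ from (iv$'$), together with $t_n\downarrow0$ and
$u_n\to u$ such that $x+t_nu_n\in\Reg(p)$. Then \eqref{EVP} yields
\[
  -s\le\lim_{n\to\infty}\frac{\varphi(x+t_nu_n)-\varphi(x)}{t_n}
  =\langle y_p^*,\DB f(p,\cdot)(x;u)\rangle\le-\sigma,
\]
contrary to $s<\sigma$. Hence $x\in\IE(p)$. Letting $\alpha\downarrow a$,
$\beta\downarrow b$ and $s\uparrow\sigma$ gives \eqref{M}.
\end{proof}

\begin{remark}
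Hypothesis (iv$'$) holds whenever the direction in (iv) can be chosen in
$T(\Reg(p);x)$ for feasible $x$. Indeed, $C\ne\Y$, so the separation theorem
provides $y^*\in C^+$ of norm one. Applying $y^*$ to \eqref{descent} and taking
the supremum over $\Uball$ gives
$\langle y^*,\DB f(p,\cdot)(x;u)\rangle+\sigma\le0$. Unlike \eqref{descent},
condition (iv$'$) does not force $C$ to have interior points.

If $a=0$, as happens when $\bar x$ remains feasible, and $\sigma>1$, then
$M=\ell(2+b)/\sigma\le K$. In that case Theorem~\ref{T2} also gives the
original estimate \eqref{K}.
\end{remark}

As $C$ is pointed, $f(p,\cdot)$ takes a single value $\val(p)$ on $\IE(p)$
whenever this set is nonempty. The calmness properties considered in
\cite[Corollaries 1 and 2]{U21} follow from the corrected theorems by the
argument used there.

\begin{corollary}[Calmness]
Let $k_0=K$ under hypotheses {\rm(i)--(v)}, or $k_0=M$ under the hypotheses of
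Theorem~\ref{T2}. Then $\val$ is defined near $\bar p$ and is calm at $\bar p$
with modulus at most $\ell(1+k_0)$. If $f(p,\cdot)$ is injective on $\Reg(p)$
for $p$ near $\bar p$, then $\IE$ is single-valued near $\bar p$ and calm at
$\bar p$ with modulus at most $k_0$.
\end{corollary}

\begin{proof}
For $k>k_0$ and $p$ near $\bar p$, choose $x\in\IE(p)$ with
$\|x-\bar x\|\le k\,d(p,\bar p)$. By (i),
$\|\val(p)-\val(\bar p)\|\le\ell(1+k)\,d(p,\bar p)$. Under the injectivity
assumption, $x$ is the only element of $\IE(p)$.
\end{proof}

Both corrections cover the problem which illustrates the original theorem.

\begin{example}
In \cite[Example 3]{U21} one has $P=[0,\infty)$, $\X=\Y=\R^2$, $C=\R^2_+$,
$\bar p=0$, $\bar x=0$ and
\[
  f(p,x)=(2\arctan x_2,\,-2\arctan x_1),\qquad
  \Reg(p)=\{x\in\R^2_+:\ x_1+x_2\le\gamma(p)\},
\]
where $\gamma\ge0$ vanishes at $0$ and is calm there. Hypotheses (i)--(iii)
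hold with $a=0$. Moreover, $\Low(p)=\{x:\ x_1\ge\gamma(p),\ x_2\le0\}$ and
$\IE(p)=\{x_p\}$, where $x_p=(\gamma(p),0)$. For small $\delta$, hypothesis
(iv) holds with $u=(1,-1)/\sqrt2$ and $\sigma=\sqrt2/(1+\delta^2)$.

The set $\Low(p)$ is convex, and each of its points has $x_p$ as its nearest
point in $\Reg(p)$. So $\theta_p$ decreases at rate $1>\sigma-1$ along the
segment from any $x\in\Low(p)\setminus\Reg(p)$ to $x_p$. This gives (v).

Next let $y_p^*=(1,1)/\sqrt2$. For a feasible $x\ne x_p$ with
$\|x\|\le\delta$, let $u$ be the unit vector pointing from $x$ to $x_p$. Then
$u\in T(\Reg(p);x)$, $u_1\ge0\ge u_2$, and
\[
  \langle y_p^*,\DB f(p,\cdot)(x;u)\rangle
  =-\sqrt2\left(\frac{|u_1|}{1+x_1^2}+\frac{|u_2|}{1+x_2^2}\right)\le-\sigma.
\]
Thus (iv$'$) holds with the same $\sigma$, and Theorem~\ref{T2} improves the
denominator in \eqref{K} from $\sigma-1$ to $\sigma$.
\end{example}

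Unless (iv$'$) is vacuous, (i) forces $\sigma\le\ell$. Throughout this range
the bound \eqref{M} is attained.

\begin{example}[Sharpness]\label{Esharp}
Given $a,b\ge0$ and $\ell\ge\sigma>0$, put $N=\ell(2+a+b)/\sigma$, so that
$N>b$. Let $P=[0,1]$, $\X=\R^3$ with the norm $|x_1|+|x_2|+|x_3|$, $\Y=\R$,
$C=\R_+$, $\bar p=0$ and $\bar x=0$. Define $f=\max\{g,h\}$, where
\[
  g(p,x)=\ell(p+x_2)-\sigma(x_1+x_3),\qquad h(p,x)=-\ell(p+x_3),
\]
and let
\[
  \Reg(0)=\{x:\ x_3=0\},\qquad
  \Reg(p)=\bigl\{p\,(t(N-b),\,a,\,tb):\ 0\le t\le1\bigr\}\quad(p>0).
\]
As a maximum of two linear functions with coefficients in $[-\ell,\ell]$, $f$
satisfies (i) and (iii). Since $\dist(0,\Reg(p))=ap$ and
$\exc(\Reg(p),\Reg(0))=bp$, hypothesis (ii) holds with the moduli $a$ and $b$.

On $\Reg(0)$ one has $h(0,\cdot)=0$, so $0\in\IE(0)$. At the points of
$\Reg(0)\setminus\IE(0)$ one has $g>h$, and the derivative of $f(0,\cdot)$ in
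the feasible direction $(1,0,0)$ is $-\sigma$.

For $p>0$, along $\Reg(p)$ one computes
\[
  g=p\,[\ell(1+a)-\sigma Nt],\qquad g-h=\ell p\,(2+a)(1-t).
\]
So the only solution corresponds to $t=1$. For $t<1$ one has $g>h$, and the
derivative of $f(p,\cdot)$ in the feasible unit direction $(N-b,0,b)/N$ is
$-\sigma$. Hence (iv$'$) holds with $y_p^*=1$. The solution $p\,(N-b,a,b)$ has
norm $(a+N)p=Mp$, and therefore $\Liplsc\IE(0,0)=M$.
\end{example}

\section{Conclusions}\label{S5}

The descent condition of \cite{U21} produces points near $\bar x$ whose values
bound all feasible values from below, but it does not make those points
feasible. Its conclusion about ideal efficient solutions therefore needs a
further hypothesis. One may control the infeasible points directly, which
preserves the original constant, or require descent within the feasible
region. In the second case a linear functional and the Ekeland principle are
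enough to obtain existence, stability and the optimal modulus. Both conditions
are sufficient ones, and no necessity is claimed for either.

\end{document}
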